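# Interpolation Thresholds for Exactly Optimal Scheduling of Hidden Markov Model Sensors

Claude

*Autonomous unpublished manuscript*

***Abstract*—A finite-state Markov chain with known initial distribution is observed for $N$ steps through one of several sensors, each with at most $M$ output symbols. The cost consists of usage charges and mean square estimation errors. Krishnamurthy showed that piecewise linear interpolation of the quadratic error on a regular grid yields an exactly optimal schedule beyond some threshold resolution, and left the size of this threshold open. We determine its order of growth. For rational data of polynomial magnitude and large $M$ and $N$, the worst-case threshold is $\exp(M^{\Theta(N)})$. The lower bound uses a fixed number of states and bounded, time-varying usage costs. We then perturb the usage costs independently over times and sensors, with bounded densities. For a fixed model with bounded error weights, the threshold is then at most $M^{N/2+O(\sqrt N)}$ with high probability, and the coefficient $1/2$ is optimal. Under this perturbation, polynomial resolution makes all decisions on the realized path optimal with high probability, and the expected excess cost is of fourth order in the mesh width.**

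***Index Terms*—Hidden Markov models, piecewise linear approximation, sensor scheduling, smoothed analysis, stochastic dynamic programming.**

## I. INTRODUCTION

A tracking system that can operate only one sensor at a time must weigh the price of each measurement against the estimation error it removes. For linear Gaussian models, the best sequence of sensors can be fixed in advance [16]. For a hidden Markov model (HMM), it depends on the observations. Moreover, the mean square error is quadratic in the information state, so the finite-dimensional solution [19] of a partially observed Markov decision process (POMDP) is not directly available.

Krishnamurthy [13] restored finite dimensionality by dividing each edge of the information state simplex into $I$ parts and interpolating the cost on the resulting $R=I^{S-1}$ cells, where $S$ is the number of states. Theorem 3.4 of [13] bounds the error in the value function. Theorem 3.5 of [13] states that the resulting policy is exactly optimal for all $R$ beyond a finite threshold $R_0$. No estimate of $R_0$ is given, and the paper records this as unresolved.

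Write $R_0=I_0^{S-1}$. Let $L$ be the number of sensors and $W$ the total weight placed on estimation error. Our contributions are the following.

1) *Worst case.* If the data have common denominator $D$, then
$$I_0\le 1+\tfrac12\sqrt{WS}\,D^{(4N+2)M^N}.$$
Both exponentials are needed. For all large $M$ and $N$, there is a problem with a fixed number of states, bounded costs and $D=M^{O(1)}$ in which *every* $I\le\exp(M^{cN})$ selects the wrong first sensor. Here $c>0$ is an absolute constant (Section III).

2) *Perturbed costs, entire policy.* Suppose each sensor's charge at each time receives an independent perturbation in $[0,1]$ with density at most $\phi$. With probability $1-\delta$, we have $I_0\le M^{N/2+O(\sqrt N)}$, for fixed $S,L,\phi,\delta$ and $W=O(N)$ (Section IV-A). A four-state example needs $I_0\ge\lfloor M^{N/2-1}/46\rfloor$ (Section VI).

3) *Perturbed costs, realized path.* The probability of making any nonoptimal decision is at most $NL\phi WS/(2I^2)$. The expected excess cost is $O(I^{-4})$, whereas sandwiching the value function gives $O(I^{-2})$ (Section IV-B). Both exponents of $I$ are optimal.

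4) *Certified scheduling.* For perturbed costs and fixed $S$, we give a scheduler that selects only optimal sensors. With probability $1-\delta$, its operation count is polynomial in $N,L,M,\phi,1/\delta$ and the size of the costs (Section V).

*Limitations:* The horizon is finite and the initial distribution is given. The constant in $\Theta(N)$ is not determined, and the worst-case example has a large constant number of states. The lower bounds concern regular grids. Tangents placed at all reachable information states are trivially exact with $O((LM)^N)$ pieces. In items 2–4, optimality refers to the perturbed costs.

*Existing Works:* Value approximation for costs that depend on the information state was developed further in [1] and [8]. Recent guarantees cover approximate planning in special classes of POMDPs [5], [9], and the loss due to finite memory [12]. These results bound the loss in value, and we know of no earlier estimate of $R_0$. Farahmand [7] obtained faster rates by assuming that nearly tied actions are rare. Li *et al.* [14] separate actions by perturbing every state–action reward. Here only $NL$ numbers are perturbed, although there are exponentially many histories.

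Several tools are borrowed. Section III uses scoring rules to elicit computations, as in the rational proofs of Azar and Micali [2], [3]. It also uses Chinese remaindering and discrete logarithms as in [10], and the classical conversion of weighted automata into stochastic ones [18]. Sections IV and V adapt the isolation and adaptive precision ideas of [17] and [4].

## II. SIGNAL MODEL AND PROBLEM FORMULATION

### A. Sensor Scheduling Problem

Let $X_k$ be a Markov chain on the unit vectors $e_1,\dots,e_S$, $S\ge2$, with transition matrix $A$ and initial distribution $\pi_0$. At time $k$, a sensor $u_{k+1}\in\{1,\dots,L\}$ is selected. It returns a symbol $y_{k+1}\in\{1,\dots,M\}$ whose law depends on $X_{k+1}$ and $u_{k+1}$. We assume $L,M\ge2$. Sensors do not affect the chain.

A *history* is a sequence $Y_k=(u_1,y_1,\dots,u_k,y_k)$ of positive likelihood. Its information state $\pi_k=\mathbb E\{X_k\mid Y_k\}$ lies in the probability simplex $\mathcal P$. A policy $\mu$ assigns a sensor to each history, and it *reaches* the histories to which it gives positive probability. Its cost is
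$$J_\mu=\mathbb E\Big\{\sum_{k=0}^{N-1}\big[\alpha_k(u_{k+1})h(\pi_k)+c_k(X_k,u_{k+1})\big]+\alpha_Nh(\pi_N)\Big\},\qquad h(\pi)=1-\pi'\pi. \tag{1}$$
Weights and usage costs are nonnegative. Up to scaling, $h$ covers the $l_1$, $l_2$ and $l_\infty$ error costs of [13, Lemma 3.2]. Put
$$W=\alpha_N+\sum_{k<N}\max_u\alpha_k(u).$$

### B. Piecewise Linear Approximations

Let $\mathcal G_I=\{q\in\mathcal P: Iq\in\mathbb Z^S\}$. The *lower approximation* of $h$ is its interpolant on the Freudenthal triangulation with vertices $\mathcal G_I$ [13], [15]. The *upper approximation* is the minimum of the tangents to $h$ at the points of $\mathcal G_I$.

Throughout, $h_I$ denotes either one. Write $h-h_I=\kappa d_I$ with $d_I\ge0$, where $\kappa=1$ for the lower approximation and $\kappa=-1$ for the upper. Let $\langle t\rangle$ be the distance from $t$ to the nearest integer. The estimate in [13, Theorem 3.3] is computed on a corner cell; we need two-sided bounds on all cells.

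*Lemma 2.1:* The error $d_I$ is symmetric in the coordinates and vanishes at each $e_i$. Moreover, $0\le h_I\le2$ and
$$\frac1{I^2}\sum_i\langle I\pi(i)\rangle^2\le d_I(\pi)\le\frac{S}{4I^2}. \tag{2}$$

*Proof:* In the coordinates $I(\pi(i)+\dots+\pi(S))$, $i\ge2$, the vertices of a Freudenthal cell arise from an integer point by increasing each coordinate by one, in some order. Hence each $I\pi(i)$ takes at most two consecutive integer values on these vertices.

Let $V$ be a random vertex of the cell containing $\pi$, with $\mathbb EV=\pi$. Let $f_i$ be the fractional part of $I\pi(i)$. The lower approximation is $\mathbb Eh(V)\in[0,1]$, and its error is
$$\mathbb E\|V-\pi\|_2^2=I^{-2}\sum_if_i(1-f_i).$$
This gives the claims for the lower approximation.

The tangent at $q$ equals $\sum_i\pi(i)\|e_i-q\|_2^2=h(\pi)+\|\pi-q\|_2^2$, which lies in $[0,2]$. So the upper error is $\min_{q\in\mathcal G_I}\|\pi-q\|_2^2$. This is at most $\mathbb E\|V-\pi\|_2^2$, and coordinatewise comparison gives the left side of (2). □

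### C. Dynamic Programming and the Threshold

Call a policy *$I$-optimal* if it minimizes (1) with $h_I$ in place of $h$. The *threshold* $I_0$ is the least positive integer such that, for all $I\ge I_0$, every $I$-optimal policy is optimal. This formulation allows for ties between optimal policies.

Let $Q(Y,u)$ be the least expected remaining true cost when sensor $u$ is selected after $Y$. The *gap* $\gamma(Y)$ is the difference between the two smallest of the numbers $Q(Y,1),\dots,Q(Y,L)$. Put
$$\varepsilon_I=\frac{WS}{4I^2}.$$

*Lemma 2.2:* From any history $Y$ that it reaches, an $I$-optimal policy has expected remaining true cost within $\varepsilon_I$ of the minimum. In particular, it selects the unique optimal sensor if $\gamma(Y)>\varepsilon_I$.

*Proof:* Its continuation from $Y$ minimizes the approximate remaining cost. By (2), the difference between true and approximate remaining cost lies, for all continuations, in one interval of length $\varepsilon_I$. □

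## III. THE WORST-CASE THRESHOLD

### A. Explicit Upper Bound

*Theorem 3.1:* If all initial, transition and symbol probabilities, weights and usage costs are integer multiples of $1/D$, with $D\ge2$ an integer, then
$$I_0\le1+\tfrac12\sqrt{WS}\,D^{(4N+2)M^N}.$$

*Proof:* The unnormalized filter after $Y_k$ is $v/D^{2k+1}$ for an integer vector $v$, whose coordinate sum $n$ satisfies $1\le n\le D^{2k+1}$. With $\alpha$ and $c$ the applicable weight and usage cost vector, this history contributes
$$D^{-(2k+1)}\big[\alpha(n-v'v/n)+c'v\big]$$
to (1). This is an integer multiple of $1/(nD^{2N+2})$.

A policy reaches at most $2M^N-1$ histories. Two unequal policy costs therefore differ by at least
$$D^{-(2N+2)-2(2M^N-1)(2N+1)}\ge D^{-(8N+4)M^N}.$$
Once $\varepsilon_I$ is smaller than this, Lemma 2.2 shows that every $I$-optimal policy is optimal. □

This estimate allows exponentially many unrelated fractions to cancel almost completely. We now show that a small model can produce such cancellation, by making the scheduler compute the required numerators.

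### B. Computation by Cost Minimization

Write $[K]=\{0,\dots,K-1\}$. A *game* has a fixed list of inputs and a fixed sequence of public moves, all with values in $[K]$. Each move belongs to the scheduler or to chance. Chance moves are independent and uniform. The loss $\Phi$ is a fixed integer polynomial in $K$, the inputs and the moves. The scheduler minimizes $\mathbb E\Phi$ over deterministic strategies.

A family of functions $f:[K]^j\to[K]$ is *enforceable* if some game has a designated scheduler move with the following property. For all large $K$, all inputs $w$ and all optimal strategies, that move equals $f(w)$, whatever chance does.

We will repeatedly use a *priority rule*. In a game with $r$ moves, $\mathbb E\Phi$ is an integer multiple of $K^{-r}$. Let $\Psi$ be any function of the play with $|\Psi|\le K^{b}$, and let $C\ge b+r+2$. Then minimizing $\mathbb E\{K^C\Phi+\Psi\}$ amounts to minimizing $\mathbb E\Phi$ first, and $\mathbb E\Psi$ among its minimizers. Every fixed polynomial $\Psi$ satisfies such a bound.

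*Lemma 3.2:* Finitely many enforceable functions can be enforced in one game. Enforceable functions are closed under composition and under the capped sum
$$w\mapsto\min\Big\{K-1,\sum_{y\in[K]}f(w,y)\Big\}.$$
A function is enforceable if its graph is defined by a fixed first-order formula, with quantifiers over $[K]$, built from integer polynomial equations and enforceable functions. The equations may involve $K$.

*Proof:* With a single scheduler move $x$, the loss $(x-w_i)^2$ enforces a coordinate projection. The loss $x^2+2x(P(K,w)^2-1)$ enforces the indicator of $P(K,w)=0$.

To enforce several functions, play their games in succession and add the losses. For composition, then play the game of the outer function on their designated moves, giving priority to the inner losses.

For a capped sum, the scheduler announces $x$, chance draws $y$, and the game for $f(w,y)$ is played, with loss $\Phi$ and designated move $x'$. Use the loss
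$$K^C\Phi+(x-Kx')^2$$
with $C$ large. The first term does not involve $x$, and by the priority rule it forces $x'=f(w,y)$. The expectation of the second term is then $(x-\sum_yf(w,y))^2$ plus a constant. Its unique minimizer in $[K]$ is the capped sum.

Boolean operations are polynomial tests on indicators. An existential quantifier tests whether a capped sum is nonzero, and $y<x$ means $\exists t\,(y+t+1=x)$. So each formula in the statement has an enforceable indicator. Finally, $f(w)$ is the sum over $y$ of the indicator of $\exists x\,(x=f(w)\wedge y<x)$. □

We also need a theorem of Hesse, Allender and Barrington [10]: *one first-order formula in the relations $<,+,\times$ on $[K]$ expresses $a^i\equiv b\pmod p$ for all primes $p<K$ and all $a,b,i<p$.* By Lemma 3.2, the indicator of this relation is enforceable.

### C. Construction of a Near Tie

Let $\mathcal R$ be the set of primes $p$ with $p^4<K$, and let $\Pi$ be their product. Chebyshev's bound gives $\log\Pi\ge c_1K^{1/4}$ for large $K$, with $c_1>0$ absolute.

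Every residue modulo a prime is a sum of two squares. For $p\in\mathcal R$, let $(a_1(p),a_2(p))$ be the lexicographically first pair in $[p]^2$ satisfying
$$(a_1^2+a_2^2)\,\Pi/p\equiv-\kappa\pmod p. \tag{3}$$
This pair is not $(0,0)$. Put $\bar a_j(p)=p-a_j(p)$. For $p\notin\mathcal R$, set all four numbers to zero. Define
$$t_p=a_1\bar a_1+a_2\bar a_2,\qquad F=\sum_{p\in\mathcal R}\frac{t_p}{p}.$$

*Lemma 3.3:* For large $K$, we have $F=\theta+\kappa/\Pi$ for an integer $\theta\in[K]$. The functions $a_1,\bar a_1,a_2,\bar a_2$ and the constant $\theta$ are enforceable.

*Proof:* By (3), $\Pi F\equiv t_p\Pi/p\equiv\kappa$ modulo each $p\in\mathcal R$, and hence modulo $\Pi$. Also $0<F\le K^{1/2}/2$. This proves the first claim.

For the second, we apply Lemma 3.2 repeatedly. Membership in $\mathcal R$, quotients and remainders are first-order definable. By [10], so are the least primitive root modulo $p$ and the discrete logarithm $\operatorname{ind}_p$ to that base. The sum
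$$\sum_{q\in\mathcal R,\ q\ne p}\operatorname{ind}_p(q)<K^{1/2}$$
is therefore enforceable. Reducing it modulo $p-1$ and exponentiating gives $(\Pi/p)\bmod p$. Given this residue, the first solution of (3) is first-order definable.

Next, $\nu=4|\mathcal R|$ and $T=\sum_p\lfloor\nu t_p/p\rfloor$ are enforceable, since $T\le2K^{3/4}<K$. We have
$$|T/\nu-\theta|\le\tfrac14+1/\Pi<\tfrac12.$$
Thus $\theta$ is the unique element of $[K]$ for which $4(T-\nu\theta)^2+t+1=\nu^2$ has a solution $t\in[K]$. □

Consider the following *decision game*. The scheduler chooses $z\in\{0,1\}$, and chance draws $p\in[K]$. Then a game enforcing the five quantities of Lemma 3.3 is played. Its loss $\Phi$ does not involve $z$. We give its designated moves the names of the quantities they enforce. Let $r$ count all moves other than $z$.

Let $f(x)$ be the value of $h$, or of $h_I$, at an information state with two masses $x$ and $1-x$. By Lemma 2.1, their positions do not matter. The objective is to minimize
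$$\mathbb E\{K^{r+5}\Phi+\Psi\},\qquad \Psi=2(1-z)\theta+zK\sum_{j=1}^2(a_j+\bar a_j)f\Big(\frac{a_j}{a_j+\bar a_j}\Big). \tag{4}$$
A summand is zero if $a_j+\bar a_j=0$.

*Lemma 3.4:* For large $K$, the optimal $z$ under $h$ is unique. For every $I\le\exp(K^{1/5})$, the optimal $z$ under $h_I$ is unique and takes the other value.

*Proof:* Since $0\le\Psi\le2K+8K^2\le K^3$, the priority rule forces all five designated moves to be correct. Then $z=0$ gives $\mathbb E\Psi=2\theta$. Under $h$, we have $f(x)=2x(1-x)$, so $z=1$ gives $2F$. The difference is $2\kappa/\Pi$.

Under $h_I$, the difference is $\kappa(2/\Pi-\mathcal E)$, where (2) gives
$$\mathcal E\ge\frac2{I^2}\sum_{p\in\mathcal R}\sum_{j=1}^2p\,\langle Ia_j(p)/p\rangle^2.$$
For large $K$, the assumption on $I$ implies $KI^2<\Pi$. Hence some $p\in\mathcal R$ does not divide $I$. One of its $a_j(p)$ is nonzero, so $\langle Ia_j(p)/p\rangle\ge1/p$. Therefore $\mathcal E\ge2/(pI^2)>2/\Pi$, and the difference changes sign. □

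### D. Realization by HMM Sensors

It remains to play the decision game on a chain that the scheduler cannot control. The sensors will reveal a moving origin, and the state measured from that origin will behave as a controlled chain.

*Theorem 3.5:* For each of the two approximations, there are absolute constants $S,M_0,N_0,C_0$ and $c>0$ with the following property. For every $M\ge M_0$, there are an $S$-state chain and at most $C_0M$ sensors, each with at most $M$ symbols, whose probabilities have a common denominator at most $M^{C_0}$. For every $N\ge N_0$, there are time-varying usage costs in $\{0,\dots,C_0\}$ such that, with $\alpha_N=1$ and all other weights zero:

i) all optimal policies begin with the same sensor;

ii) for every $I\le\exp(M^{cN})$, every $I$-optimal policy begins with a different sensor.

*Proof:* Regard
$$\Lambda=K^{r+5}\Phi+2(1-z)\theta$$
as a polynomial in $r+2$ *registers*, namely $z$, $K$ and the $r$ moves. Fix $\Delta\ge\max\{3,\deg\Lambda\}$, and let $m-1$ be the number of monomials of degree at most $\Delta$ in these registers. These numbers are absolute constants. For $M\ge M_0=(2m+3)^2$, put
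$$\beta=\Big\lfloor\frac M{2m+3}\Big\rfloor,\qquad n=\Big\lfloor\frac{N-3}{r+1}\Big\rfloor,\qquad K=\beta^n.$$

*Step 1) Timetable.* All registers start at zero. The instruction $(i,d)$, with $d\in[\beta]$, replaces the value $x_i$ of register $i$ by $\beta x_i+d$. The game is played in $N-1$ instructions:

- one instruction writes $z$, with digit 0 or 1 chosen by the scheduler;
- the next $N-2-rn\ge n+1$ instructions write the prescribed digits of $K$, with leading zeros;
- each move in turn receives $n$ instructions, with digits chosen by the scheduler or drawn uniformly, according to who owns the move.

*Step 2) Stochastic matrices.* By the binomial theorem, an instruction multiplies the row vector of monomial values by a nonnegative integer matrix with entries at most $(2\beta)^\Delta$. Divide this matrix by $g=m(2\beta)^\Delta$, and send each row's missing mass to an absorbing sink. This gives a stochastic matrix $P_{i,d}$ on $m$ *working states*. Starting at the constant monomial, the mass of any monomial after $k$ instructions is $g^{-k}$ times its current value.

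Place the working states at positions $m+3,\dots,2m+2$ of the cyclic group $\mathbb Z_{2m+3}$. Call positions $0$ and $m+2$ *guards*, and positions $1,\dots,m+1$ *anchors*. Extend $P_{i,d}$ as the identity on guards and anchors.

Every nontrivial rotation of the arc of anchors contains a guard. Indeed, deleting the guards leaves only that arc and one shorter arc.

*Step 3) Chain and sensors.* Let $Z_0$ have mass $1/2$ at the constant monomial and mass $1/(2m+2)$ at each anchor. Let $Z_1,Z_2,\dots$ be uniform on the group, with all the $Z_k$ independent. Put $Z_{-1}=0$. The hidden state is $X_k=(Z_{k-1},Z_k)$, so $S=(2m+3)^2$.

For each group element $\tau$, there are three kinds of sensor. Each observes $X_{k+1}=(Z_k,Z_{k+1})$.

- Sensor $(i,d,\tau)$ outputs $(d,\sigma)$, for $\sigma$ in the group, with probability $P_{i,d}(Z_k-\tau,Z_{k+1}-\sigma)$.
- Sensor $(i,*,\tau)$ draws $d$ uniformly and then acts like $(i,d,\tau)$.
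- Sensor $(\mathrm{end},\tau)$ outputs $Z_{k+1}$ and $Z_k-\tau$, except that for each $j=1,2$ it reports the two monomials $zKa_j$ and $zK\bar a_j$ by one common symbol.

The symbol probabilities sum to one because $P_{i,d}$ is stochastic. There are $O(M)$ sensors, each has at most $M$ symbols, and the common denominator is $M^{O(1)}$. None of these objects depends on $N$.

Let $\sigma_k$ be the group element output at time $k<N$, with $\sigma_0=0$, and put $\xi_k=Z_k-\sigma_k$. Call the selection at time $k$ *regular* if it obeys the timetable and has $\tau=\sigma_k$. The timetable requires a $*$ sensor for each chance digit and an end sensor at time $N-1$.

Consider a regular selection at time $k<N-1$. Conditional on $Y_k$ and $\xi_k$, the probability of obtaining output $(d,\sigma)$ and $\xi_{k+1}=j$ is
$$\frac{\Pr(d)\,P_{i,d}(\xi_k,j)}{2m+3}.$$
Here $\Pr(d)$ is $1$ for a selected digit and $1/\beta$ for a chance digit. Summing over $j$ shows that the output is independent of $\xi_k$, and that $\sigma$ is uniform and independent of the past and of $d$. The posterior law of $\xi_k$ is therefore updated by multiplication by $P_{i,d}$.

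After $k$ regular selections, each anchor thus has posterior mass $1/(2m+2)$ and each guard has mass zero. Each monomial has mass $g^{-k}/2$ times its value.

*Step 4) Costs.* Let $\lambda(j)$ be the coefficient in $\Lambda$ of the monomial at position $j$, and zero at other positions. Put $\lambda_*=\max|\lambda|$ and $H=(2m+2)(2\lambda_*+3)$.

At time $k$, charge $H$ for violating the timetable and $H$ if $Z_k-\tau$ is a guard. At time $N-1$, also charge $\lambda_*+\lambda(Z_k-\tau)$. These are bounded nonnegative integer costs of the form $c_k(X_k,u)$.

A first irregular selection costs at least $H/(2m+2)=2\lambda_*+3$ in conditional expectation, because an incorrect $\tau$ rotates some anchor onto a guard. A regular continuation costs at most $2\lambda_*+2$. Hence optimal and $I$-optimal policies make only regular selections.

*Step 5) Cost of a regular policy.* The last sensor reveals $X_N$ unless it outputs one of the two common symbols. Given $Y_{N-1}$, the $j$th of these has probability $\tfrac12g^{-(N-1)}zK(a_j+\bar a_j)$. It leaves two posterior masses in the ratio $a_j:\bar a_j$. Both $h$ and $h_I$ vanish at point masses. Thus, under either function, the total cost is
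$$\lambda_*+\tfrac12g^{-(N-1)}\,\mathbb E\{K^{r+5}\Phi+\Psi\}.$$

The sequence $(\sigma_k)$ is independent of the chance digits. Conditional on it, a regular policy is a strategy in the decision game. Conversely, every strategy can be implemented by a regular policy. A minimizing policy must therefore begin with an optimal $z$ for (4).

Finally, $\beta\ge M^{1/3}$, and $n\ge N/(2r+2)$ for large $N$. Hence $K^{1/5}\ge M^{cN}$ with $c=1/(30r+30)$. Lemma 3.4 completes the proof. □

Together, Theorems 3.1 and 3.5 give
$$\log\log I_0=\Theta(N\log M)$$
in the worst case for large $M$ and $N$, when $S$, $W$ and $D$ are bounded by a sufficiently large fixed polynomial in $M$ and $N$. The same order holds for $R_0$.

## IV. RANDOMLY PERTURBED USAGE COSTS

Replace $c_k(X,u)$ by $c_k(X,u)+\omega_{k,u}$. The $NL$ variables $\omega_{k,u}\in[0,1]$ are independent, with densities at most $\phi$. They are drawn once and are known before scheduling begins. All other data are arbitrary.

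For a history $Y$ of length $k$, the difference $Q(Y,u)-\omega_{k,u}$ depends only on perturbations at later times. A union bound over pairs of sensors gives, for any fixed values of those later perturbations,
$$\Pr\{\gamma(Y)\le t\}\le L^2\phi t. \tag{5}$$
In particular, ties have probability zero. Let $\mu^*$ denote the resulting optimal policy.

### A. Recovery of the Entire Policy

Applying (5) to all histories would cost a factor $(LM)^N$. Fewer than $M^N$ decision histories are reached by $\mu^*$, but they depend on $\omega$. The next proof controls this dependence.

*Theorem 4.1:* With $\ell=\lceil\sqrt N\rceil$, every $I\ge1$ satisfies
$$\Pr\{I_0>I\}\le\frac{NWS\phi^2L^{3\ell+4}M^N}{2I^2}.$$

*Proof:* Fix $k<N$ and symbols $y_1,\dots,y_k$. Consider the sensor strings $u_1,\dots,u_k$ that form a history with these symbols. Call such a string *$t$-good* if
$$Q(Y_j,u_{j+1})\le\min_uQ(Y_j,u)+t\qquad\text{for all }j<k.$$
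Let $n_t$ count the $t$-good strings, and take $1/t=\lceil N\phi L^{2\ell+2}\rceil$.

First, freeze the perturbations at times $k$ and later. For a fixed string and $\ell$ fixed indices $j<k$, the probability that all of them satisfy $\gamma(Y_j)\le t$ is at most $(L^2\phi t)^\ell$. This follows from (5) by revealing the perturbations in decreasing order of time. Hence, outside an event of probability at most $L^N(NL^2\phi t)^\ell$, no string has $\ell$ such indices.

A branching node in the prefix tree of $t$-good strings has gap at most $t$. Outside the exceptional event, every path in this tree has fewer than $\ell$ branching nodes, so $n_t\le L^{\ell-1}$. Since $n_t\le L^N$ always,
$$\mathbb En_t\le L^{\ell-1}+L^{2N}(NL^2\phi t)^\ell\le L^{\ell-1}+1\le L^\ell. \tag{6}$$

Now fix sensors $v\ne v'$, and divide the range of $s=\omega_{k,v}$ into $1/t$ intervals of length $t$. Increasing $s$ by at most $t$ increases every $Q$ value by an amount in $[0,t]$. A string that is $0$-good somewhere in an interval is therefore $t$-good at its left endpoint.

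Condition on all perturbations other than $s$. For each string, the inequality $|Q(Y_k,v)-Q(Y_k,v')|\le\eta$ confines $s$ to an interval of length $2\eta$. Apply (6) at each left endpoint, and sum over intervals and pairs of sensors. The probability that some $0$-good string ends with gap at most $\eta$ is at most
$$\binom L2\,\frac1t\,L^\ell\,2\phi\eta\le2N\phi^2L^{3\ell+4}\eta.$$

There are fewer than $M^N$ choices of $k$ and $y_1,\dots,y_k$. Take $\eta=\varepsilon_I$ and sum over them. Outside the resulting event, every decision history reached by $\mu^*$ has gap greater than $\varepsilon_I$. By Lemma 2.2 and induction on time, every $I'$-optimal policy with $I'\ge I$ then agrees with $\mu^*$ on these histories. □

### B. Recovery Along the Realized Path

In operation, only one branch of a policy is used. On this branch, concavity in the perturbations removes the exponential factor.

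*Lemma 4.2:* Let $Y_k$ be generated by $\mu^*$. For $\eta>0$, with probability taken over perturbations and observations,
$$\Pr\Big\{\min_{k<N}\gamma(Y_k)\le\eta\Big\}\le2NL\phi\eta.$$

*Proof:* Fix $k$, a sensor $v$, and all perturbations except $s=\omega_{k,v}$. Each policy cost is affine in $s$, with slope equal to the probability that $u_{k+1}=v$. Their minimum $V(s)$ is concave and piecewise linear on $\mathbb R$, with slopes in $[0,1]$.

Let $\rho(s)$ be the probability under $\mu^*$ that $u_{k+1}=v$ and $\gamma(Y_k)\le\eta$. At these histories, switch to the second-best sensor and continue optimally. The cost at $s$ rises by at most $\eta\rho(s)$, and the slope falls by $\rho(s)$. Evaluating the modified policy at $s+2\eta$ gives, for almost every $s$,
$$V(s+2\eta)\le V(s)+\eta\rho(s)+2\eta\big(V'(s)-\rho(s)\big).$$
Equivalently,
$$\eta\rho(s)\le V(s)+2\eta V'(s)-V(s+2\eta).$$

The right side is nonnegative. A drop of size $a$ in the slope of $V$ contributes $2a\eta^2$ to its integral over $\mathbb R$, and the drops sum to at most one. Hence $\mathbb E\rho\le2\phi\eta$. Sum over $k$ and $v$. □

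*Theorem 4.3:* Let $\hat\mu$ be any measurable selection of an $I$-optimal policy. Then
$$\Pr\{\hat\mu\text{ selects a nonoptimal sensor during its run}\}\le\frac{NL\phi WS}{2I^2}$$
and
$$\mathbb E_\omega\{J_{\hat\mu}-J_{\mu^*}\}\le\frac{NL\phi W^2S^2}{8I^4}.$$

*Proof:* Couple the runs of $\hat\mu$ and $\mu^*$ until their first disagreement. By Lemma 2.2, it occurs at a history with gap at most $\varepsilon_I$. Lemma 4.2 bounds its probability by $2NL\phi\varepsilon_I$. The costs agree before that history, and Lemma 2.2 bounds the conditional excess from there on by $\varepsilon_I$. The expected excess is therefore at most $2NL\phi\varepsilon_I^2$. □

## V. A CERTIFIED SCHEDULING ALGORITHM

A cost with few linear pieces may still give a value function with very many. To bound the computation, we round the information state, as in standard grid methods [6]. We refine the grid until the bounds for competing sensors separate. This certification test is also standard (see, e.g., [11]), and Lemma 4.2 tells us how soon it succeeds.

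Suppose the unperturbed usage costs are at most $c_{\max}$, and put
$$B=2W+N(c_{\max}+1),\qquad E_I=NBS/I.$$
Let $[\pi]_I\in\mathcal G_I$ be obtained by rounding each coordinate up or down, so that $\|\pi-[\pi]_I\|_1\le S/I$. Let $T(\pi,u,y)$ be the HMM filter update and $C_k(\pi,u)$ the expected perturbed stage cost.

**HMM Scheduling Algorithm With Certified Decisions**

*Off-Line Dynamic Programming:* Start with $I=1$. On $\mathcal G_I$, tabulate $\tilde J_N=\alpha_Nh$ and $\tilde J_k=\min_u\tilde Q_k(\cdot,u)$, where
$$\tilde Q_k(\pi,u)=C_k(\pi,u)+\sum_y\Pr(y\mid\pi,u)\,\tilde J_{k+1}\big([T(\pi,u,y)]_I\big).$$

*Real-Time Scheduling:* Evaluate $\tilde Q_k(\pi_k,\cdot)$ at the exact information state. If its two smallest entries differ by more than $2E_I$, select the minimizing sensor. Otherwise double $I$, recompute the tables, and repeat the test.

*Theorem 5.1:* Every sensor selected by the algorithm is optimal. Under the perturbation model of Section IV, the algorithm terminates almost surely. For fixed $S$ and $0<\delta<1$, with probability at least $1-\delta$ the whole run uses
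$$O\big(NLM\,(N^2L\phi B/\delta)^{S-1}\big)$$
arithmetic and rounding operations.

*Proof:* Recall that $h(\pi)=\min_{q\in\mathcal P}\sum_i\pi(i)\|e_i-q\|_2^2$. The true value function $J_k$ is therefore an infimum, over rules for selecting sensors and estimates, of linear functions with coefficients in $[0,B]$. It is thus $B$-Lipschitz in $l_1$.

Each backward step adds at most $BS/I$ to the error. So $\tilde Q_k$ is within $E_I$ of the true action value. The test is consequently valid, and it succeeds whenever $\gamma(Y_k)>4E_I$. Termination follows because all gaps are almost surely positive.

By Lemma 4.2, with probability at least $1-\delta$, all gaps on the run exceed $\delta/(2NL\phi)$. Then $I$ never exceeds $16N^2L\phi BS/\delta$. One set of tables costs $O(NLMI^{S-1})$ operations, and the costs of successive doublings form a geometric sum. □

## VI. EXAMPLE: SHARPNESS FOR PERTURBED COSTS

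Let $\zeta_k$ be independent and uniform on $[M]$. Define a binary chain by $Z_{-1}=Z_0=0$ and
$$\Pr(Z_k=1\mid Z_{k-1},\zeta_k)=(Z_{k-1}+\zeta_k)/M.$$
Take $X_k=(Z_{k-1},Z_k)$, and let two sensors both output $\zeta_k$. This is a four-state HMM. Set $\alpha_{N-1}(1)=16$ and $c_{N-1}(\cdot,2)=6$. All other weights and unperturbed usage costs are zero.

*Theorem 6.1:* In this example, for $N\ge2$ and every $\omega\in[0,1]^{2N}$,
$$I_0\ge\lfloor M^{N/2-1}/46\rfloor.$$
If $M=2$, $N=4$ and the perturbations are uniform, then for odd $I\ge3$ the probability and the expected excess cost in Theorem 4.3 are at least $1/(32I^2)$ and $1/(64I^4)$, respectively.

*Proof:* The posterior $x_k=\Pr(Z_k=1\mid Y_k)$ satisfies $x_k=(x_{k-1}+\zeta_k)/M$. Under every policy, $x=x_{N-2}$ is uniform on the multiples of $s=M^{-(N-2)}$ in $[0,1)$. If $\zeta_{N-1}=0$, then
$$\pi_{N-1}=\big(1-x,\ 0,\ x(1-1/M),\ x/M\big)'.$$
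The weighted estimation cost of sensor 1 is then
$$G(x)=16(2x-\lambda_Mx^2),\qquad \lambda_M=1+(1-1/M)^2+M^{-2}\in[3/2,2).$$
The last decision compares $G(x)$ with $\tau=6+\omega_{N-1,2}-\omega_{N-1,1}\in[5,7]$.

On $[0,1/2]$, the function $G$ is strictly increasing with slope at most 32. Since $G(1/8)<5$ and $G(3/8)>7$, there is $x^*\in(1/8,3/8)$ with $G(x^*)=\tau$.

Let $I\ge1$ satisfy $2048(I+1)^2s<1$. Choose a reachable $x\in(x^*,x^*+s]$ for the lower approximation, or $x\in[x^*-s,x^*)$ for the upper. The true preference at $x$ is strict, with margin at most $32s$, and the approximation error acts against it.

We have $\langle Ix\rangle+\langle(I+1)x\rangle\ge\langle x\rangle\ge1/16$. By (2), for some $I'\in\{I,I+1\}$,
$$16\,d_{I'}(\pi_{N-1})\ge\frac1{64(I+1)^2}>32s.$$
So the decision is reversed at resolution $I'$, and $I_0\ge I+1$. Taking $I+1=\lfloor M^{N/2-1}/46\rfloor$ proves the first claim. The claim is trivial when this integer is below 2.

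For the second claim, the observations giving $x=1/4$ and $\zeta_3=0$ have probability $1/8$, and $G(1/4)=6.5$. For odd $I$, (2) gives $16d_I\ge I^{-2}$. The wrong sensor is therefore selected for all $\tau$ in an open interval of length $I^{-2}$ adjacent to $6.5$. On this interval, $\tau$ has density at least $1/4$, and the loss is $|\tau-6.5|$. Integration gives both bounds. □

## VII. CONCLUSIONS AND FUTURE WORK

For regular grids and a finite horizon, the resolution needed for exact HMM sensor scheduling has three regimes. It is doubly exponential in the horizon for worst-case rational data. It is singly exponential, with sharp leading exponent $N/2$, when usage costs are independently perturbed. It is polynomial when, in addition, optimality is required only along the realized path with high probability.

Three questions remain open: the constant in $\log\log I_0=\Theta(N\log M)$, the least number of states that permits doubly exponential growth, and the effect of perturbations that are constant in time.
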